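\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb, cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}

\title{A sharp universal convergence theorem for primal-dual penalty and augmented Lagrangian methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We improve Dolgopolik's universal convergence theorem for inexact primal-dual methods by removing both of its conditions on the generated sequence: the decay of the infeasibility measure and the asymptotic nonnegativity of the penalty term. The new error estimates coincide with the worst-case errors, and so yield necessary and sufficient conditions for primal and for dual convergence. For methods whose merit functions increase from one iteration to the next, we also obtain a convergence criterion in terms of the update rule alone, rates of optimal order, and strong convergence of the dual variables. These results cover the modified subgradient algorithms that the original theorem leaves out. In particular, the dual values of Gasimov's algorithm converge linearly on every compact semialgebraic problem with continuous data, even if the dual problem has no solutions.
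\end{abstract}

\section{Introduction}

Primal-dual penalty and augmented Lagrangian methods alternate between approximate minimization of a merit function and an update of its parameters \cite{Bertsekas,BirginMartinez}. Common frameworks for their convergence analysis were developed in \cite{WangLi,DolgopolikDuality}, and recent papers \cite{BirginHaeser,BirginDeMarchi} relax the safeguards on multipliers in particular classes of such methods. For globally solved subproblems, the most general result known to us is the \textit{universal convergence theorem} of Dolgopolik \cite[Theorem~1]{Dolgopolik}. It gives primal and dual convergence, up to the tolerance of the subproblems, whenever the infeasibility measure tends to zero along the iterates and the penalty term is asymptotically nonnegative.

Two limitations of this theorem are pointed out in \cite[Section~5]{Dolgopolik}. First, it does not apply to Gasimov's modified subgradient algorithm \cite{Gasimov}, whose dual values converge although its primal iterates may stay infeasible \cite[Example~1]{BurachikGasimov}. Second, it does not give the stronger conclusions, such as norm convergence of the dual variables, that are known for related algorithms \cite{BurachikKayaMammadov,BIM2013,BurachikLiu}. One can add that the theorem provides no rates and cannot separate primal convergence from dual convergence.

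The goal of this paper is to overcome these limitations. We first prove a universal convergence theorem that requires neither of the two conditions and contains \cite[Theorem~1]{Dolgopolik}. We show that its error terms are the exact worst-case errors over all objective functions consistent with the generated sequence. Thus, any further improvement has to use more information, for instance the way in which the parameters are updated. We then use this information for \textit{monotone} methods, that is, methods whose merit functions increase pointwise. For them we characterize the additive update rules that converge on all problems, and we prove a quantitative theorem that gives rates and finite length of the dual sequence. No convexity or compactness is assumed.

We apply these results to (i) the primal-dual penalty method, for which we find the exact worst-case dual error, (ii) the rounded weighted $\ell_1$-penalty method from \cite{BurachikKayaPrice}, and (iii) the modified subgradient algorithm. To the best of our knowledge, the linear convergence that we prove for Gasimov's step size is new even in finite dimensions.

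The paper is organized as follows. Section~\ref{sect:Scheme} recalls the duality scheme and the theorem from \cite{Dolgopolik}. The sharp universal convergence theorem is proved in Section~\ref{sect:Universal}. Monotone methods are studied in Section~\ref{sect:Monotone}, and the three applications are given in Section~\ref{sect:Applications}.

\section{General duality scheme}
\label{sect:Scheme}

We use the setting of \cite{Dolgopolik}. Let $Q$ be a closed subset of a metric space $X$, let $Y$ be a normed space, $f \colon X \to \mathbb{R} \cup \{ +\infty \}$, and $\Phi \colon X \rightrightarrows Y$. Consider the problem
\[
  \min \: f(x) \quad \text{subject to} \quad 0 \in \Phi(x), \quad x \in Q, \eqno{(\mathcal{P})}
\]
whose optimal value $f_*$ is supposed to be finite. Its optimal value function is $\beta(y) = \inf\{ f(x) \mid x \in Q, \ y \in \Phi(x) \}$. Put
\[
  r(x) = \dist(0, \Phi(x)), \quad v(t) = \inf\{ f(x) \mid x \in Q, \ r(x) < t \}, \quad
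  \vartheta_* = \lim_{t \downarrow 0} v(t).
\]
Since $v(t) = \inf_{\| y \| < t} \beta(y)$, one has $\vartheta_* = \min\{ f_*, \liminf_{y \to 0} \beta(y) \}$. In particular, $\vartheta_* = f_*$ if and only if $\beta$ is lower semicontinuous (lsc) at the origin.

Given a metric space $(M, d_M)$ and a function $\varphi \colon X \times M \to (-\infty, +\infty]$, define the merit function and the dual function by
\[
  F(x, \mu) = f(x) + \varphi(x, \mu), \qquad \Theta(\mu) = \inf_{x \in Q} F(x, \mu).
\]
The dual problem consists in maximizing $\Theta$ over $M$. \textit{Weak duality} means that $\Theta \le f_*$ on $M$. It holds if $\varphi(x, \cdot) \le 0$ for all feasible $x$.

Fix a bounded sequence of tolerances $\varepsilon_n \ge 0$, $n \in \mathbb{N} = \{ 0, 1, \ldots \}$. At iteration $n$ the \textit{inexact primal-dual method} finds an $\varepsilon_n$-minimizer $x_n$ of $F(\cdot, \mu_n)$ on $Q$ and then chooses $\mu_{n+1} \in M$ in an arbitrary way. We call its output \textit{admissible}. Thus, a sequence $\{ (x_n, \mu_n) \} \subset Q \times M$ is admissible if
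\[
  F(x_n, \mu_n) \le \Theta(\mu_n) + \varepsilon_n < +\infty \quad \forall n \in \mathbb{N}.
\]
We write $r_n = r(x_n)$, $\varphi_n = \varphi(x_n, \mu_n)$, $F_n = F(x_n, \mu_n)$, $\Theta_n = \Theta(\mu_n)$, $\varepsilon_* = \limsup_n \varepsilon_n$, and $\overline{\varepsilon} = \sup_n \varepsilon_n$. The numbers $f(x_n)$, $\varphi_n$, and $\Theta_n$ are finite.

Theorem~1 of \cite{Dolgopolik} states that weak duality and the conditions
\begin{equation} \label{eq:Old}
  \lim_{n \to \infty} r_n = 0, \qquad \liminf_{n \to \infty} \varphi_n \ge 0
\end{equation}
force all cluster values of $\{ f(x_n) \}$ and $\{ F_n \}$ to lie in $[\vartheta_*, f_* + \varepsilon_*]$, and all cluster values of $\{ \Theta_n \}$ to lie in $[\vartheta_* - \varepsilon_*, f_*]$. One can replace $f_*$ by $\vartheta_*$ here under the \textit{$\varphi$-convergence to zero condition}: there are $t_n > 0$ such that $\limsup_n \varphi(z_n, \mu_n) \le 0$ whenever $z_n \in Q$ and $r(z_n) \le t_n$. The remaining claims of that theorem, on $\limsup_n \varphi_n$ and on limit points, are deduced from these bounds and \eqref{eq:Old} by semicontinuity.

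\section{Inexact primal-dual method and its convergence analysis}
\label{sect:Universal}

In this section weak duality holds, $\{ (x_n, \mu_n) \}$ is an admissible sequence, and $Z = \{ x_n \mid n \in \mathbb{N} \}$. Admissibility amounts to the inequalities
\begin{equation} \label{eq:Link}
  f(x_n) \le f(x) + \gamma_n(x) \quad \forall x \in Q, \qquad \gamma_n(x) := \varepsilon_n + \varphi(x, \mu_n) - \varphi_n.
\end{equation}
The proof in \cite{Dolgopolik} uses them one at a time. We add them along chains of iterates.

\begin{definition}
A \textit{chain} from $z \in Z$ to $x \in Z$ is a finite list of indices $n_0, \ldots, n_l$, $l \ge 0$, in any order, with $x_{n_0} = z$ and $x_{n_l} = x$. Its \textit{cost} is $\sum_{i < l} \gamma_{n_i}(x_{n_{i+1}})$. The infimum of the costs of all chains from $z$ to $x$ is denoted by $\pi(z, x)$.
\end{definition}

\begin{lemma} \label{lem:Chain}
For all $x, y, z \in Z$ and $n \in \mathbb{N}$ one has $\pi(x, x) = 0$, $\pi(x_n, x) \le \gamma_n(x)$, and
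\[
  f(z) - f(x) \le \pi(z, x) \le \pi(z, y) + \pi(y, x).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:Link} along a chain gives $f(z) - f(x) \le \pi(z, x)$. Chains with $l = 0$ and $l = 1$ then give the first two claims. The cost of a chain depends on its last index only through the corresponding point. So this index can be replaced by a chain starting at the same point, and the costs add up. This proves the triangle inequality.
\end{proof}

With the convention $\inf \emptyset = +\infty$, put
\[
  U_n = \inf_{k \in \mathbb{N}} \big\{ \pi(x_n, x_k) + \varepsilon_k - \varphi_k \big\}, \qquad
  L_n(t) = \inf\big\{ \pi(x_k, x_n) \bigm| r_k < t \big\},
\]
and define
\[
  P^+ = \limsup_{n \to \infty} U_n, \quad P^- = \lim_{t \downarrow 0} \limsup_{n \to \infty} L_n(t), \quad
  D = \lim_{t \downarrow 0} \limsup_{n \to \infty} \big( L_n(t) - \varphi_n \big).
\]
The limits in $t$ exist in $[-\infty, +\infty]$ by monotonicity. None of these quantities involves $f$.

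\begin{theorem}[sharp universal convergence theorem] \label{thrm:Universal}
Let $\overline{\vartheta} = \sup_n \Theta_n$, so that $\overline{\vartheta} \le f_*$. Then
\begin{equation} \label{eq:NonAsympt}
  v(t) \le f(x_n) + L_n(t), \quad f(x_n) \le \overline{\vartheta} + U_n \qquad \forall n \in \mathbb{N}, \ t > 0.
\end{equation}
Consequently, $\limsup_n f(x_n) \le \overline{\vartheta} + P^+$ and $\limsup_n F_n \le \overline{\vartheta} + \varepsilon_*$. If $\vartheta_* > -\infty$, then
\[
  \liminf_{n \to \infty} f(x_n) \ge \vartheta_* - P^-, \quad \liminf_{n \to \infty} F_n \ge \vartheta_* - D, \quad
  \liminf_{n \to \infty} \Theta_n \ge \vartheta_* - D - \varepsilon_*.
\]
Moreover:
\begin{enumerate}
\item if $f$ is lsc on $Q$, then every feasible limit point of $\{ x_n \}$ is a $P^+$-optimal solution of $(\mathcal{P})$;
\item if $\beta$ is lsc at the origin and $\Theta$ is upper semicontinuous (usc), then every limit point of $\{ \mu_n \}$ is a $(D + \varepsilon_*)$-optimal solution of the dual problem.
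\end{enumerate}
\end{theorem}

\begin{proof}
If $r_k < t$, then $v(t) \le f(x_k) \le f(x_n) + \pi(x_k, x_n)$ by Lemma~\ref{lem:Chain}. For every $k$ the same lemma gives
\[
  f(x_n) \le f(x_k) + \pi(x_n, x_k) \le \Theta_k + \varepsilon_k - \varphi_k + \pi(x_n, x_k).
\]
Taking infima over $k$ one obtains \eqref{eq:NonAsympt}. Now use the relations $F_n = f(x_n) + \varphi_n$ and $F_n \le \Theta_n + \varepsilon_n$, let $n \to \infty$, and then let $t \downarrow 0$. This gives the asymptotic estimates. In statement~1 a limit point $x_*$ satisfies $f(x_*) \le \limsup_n f(x_n) \le f_* + P^+$. In statement~2 a limit point $\mu_*$ satisfies $\Theta(\mu_*) \ge \liminf_n \Theta_n \ge f_* - D - \varepsilon_*$, while $\Theta \le f_*$ on $M$.
\end{proof}

\begin{corollary}
If $r_n \to 0$, then $P^- \le 0$. If $\liminf_n \varphi_n \ge 0$, then $P^+ \le \varepsilon_*$. If both conditions hold, then $D \le 0$, and Theorem~\ref{thrm:Universal} yields all bounds of \cite[Theorem~1]{Dolgopolik}.
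\end{corollary}

\begin{proof}
The choice $k = n$ shows that $U_n \le \varepsilon_n - \varphi_n$, and that $L_n(t) \le 0$ whenever $r_n < t$. It remains to consider the $\varphi$-convergence to zero condition. Since $v(t_n) \le \vartheta_*$, there are $z_n \in Q$ with $r(z_n) < t_n$ and $\limsup_n f(z_n) \le \vartheta_*$. Hence $\limsup_n \Theta_n \le \vartheta_*$. Apply Theorem~\ref{thrm:Universal} to the tails $\{ (x_n, \mu_n) \}_{n \ge N}$ and let $N \to \infty$.
\end{proof}

Next we show that the three error terms cannot be decreased. Let $\mathcal{F}$ be the set of all functions $g \colon X \to \mathbb{R} \cup \{ +\infty \}$ with the following property: after $f$ is replaced by $g$, the sequence $\{ (x_n, \mu_n) \}$ is admissible with the same tolerances, the optimal value is $f_*$, and the optimal value function is lsc at the origin.

\begin{theorem}[exactness of the estimates] \label{thrm:Exact}
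Let $\beta$ be lsc at the origin and $\varphi(x, \cdot) \le 0$ for all feasible $x$. Then:
\begin{enumerate}
\item $\sup_{g \in \mathcal{F}} \limsup_n ( f_* - g(x_n) - \varphi_n ) = D$;
\item if $\{ f(x_n) \}$ is bounded above, then $\sup_{g \in \mathcal{F}} \limsup_n ( f_* - g(x_n) ) = P^-$;
\item if there is a feasible point $z \notin Z$ with $\varphi(z, \mu_n) = 0$ for all $n$, then $\max_{g \in \mathcal{F}} \limsup_n ( g(x_n) - f_* ) = P^+$.
\end{enumerate}
In particular, for $\varepsilon_* = 0$ the dual values converge to $f_*$ for every $g \in \mathcal{F}$ if and only if $D \le 0$. Under the assumption of statement~3, $g(x_n) \to f_*$ for every $g \in \mathcal{F}$ if and only if $\max\{ P^+, P^- \} \le 0$.
\end{theorem}

\begin{proof}
Weak duality holds for every $g \in \mathcal{F}$, so the inequalities ``$\le$'' follow from Theorem~\ref{thrm:Universal}. We prove the opposite ones.

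\textbf{Part 1. Statements 1 and 2.} Fix $t, C > 0$. For $x \in Z$ put $\underline{f}(x) = \min\{ f(x), f_* \}$ if $r(x) < t$, and $\underline{f}(x) = f(x) - C$ otherwise. Define $g = f$ outside $Z$ and
\[
  g(x) = \sup_{k \in \mathbb{N}} \big\{ \underline{f}(x_k) - \pi(x_k, x) \big\}, \quad x \in Z.
\]
By Lemma~\ref{lem:Chain} one has $\underline{f} \le g \le f$ on $Z$. Hence $\min\{ f, f_* \} \le g \le f$ on $\{ x \in Q \mid r(x) < t \}$, so the passage to $g$ changes neither $f_*$ nor $\vartheta_*$.

For $x \in Q \setminus Z$ one has $g(x_n) \le f(x_n) \le g(x) + \gamma_n(x)$. For $x \in Z$ the inequality $g(x_n) \le g(x) + \gamma_n(x)$ follows from $\pi(x_k, x) \le \pi(x_k, x_n) + \gamma_n(x)$. Thus, $g \in \mathcal{F}$.

Splitting the supremum according to whether $r_k < t$, one gets
\[
  f_* - g(x_n) \ge \min\big\{ L_n(t), \ C + f_* - f(x_n) \big\}.
\]
Since $F_n \le f_* + \varepsilon_n$, it also follows that $f_* - g(x_n) - \varphi_n \ge \min\{ L_n(t) - \varphi_n, \ C - \overline{\varepsilon} \}$. Take upper limits in $n$, and let $C \to +\infty$ and $t \downarrow 0$.

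\textbf{Part 2. Statement 3.} The number $U_n$ depends only on the point $x_n$, and $f(x_n) - f_* \le U_n \le \varepsilon_n - \varphi_n$. Put $g(x_n) = f_* + U_n$, $g(z) = f_*$, and $g = +\infty$ elsewhere. As $g \ge \min\{ f, f_* \}$ and $z$ is feasible, $f_*$ and $\vartheta_*$ are again unchanged. Lemma~\ref{lem:Chain} gives $U_n \le \gamma_n(x_k) + U_k$, and $U_n \le \varepsilon_n - \varphi_n = \gamma_n(z)$. So $g$ satisfies \eqref{eq:Link}, belongs to $\mathcal{F}$, and attains the value $P^+$.

The two criteria follow, because $f \in \mathcal{F}$ and the $n$th dual value for $g$ is at most $f_*$ and differs from $g(x_n) + \varphi_n$ by at most $\varepsilon_n$.
\end{proof}

The assumption of statement~3 can always be met by adjoining to $Q$ an isolated feasible point $z$ with $f(z) = f_*$ and $\varphi(z, \cdot) = 0$. Long chains can certify convergence when both conditions \eqref{eq:Old} fail.

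\begin{example}
Let $Q = \mathbb{R}$, $\Phi(x) = \{ x \}$, $f = 0$, and $\varphi(x, (\lambda, c)) = \lambda x + c x^2 / 2$. Take a sequence $\{ x_n \}$ dense in $(0, 1)$, $\mu_n = (-x_n, 1)$, and $\varepsilon_n = 0$. Then $\limsup_n r_n = 1$ and $\liminf_n \varphi_n = -1/2$. However, $\gamma_n(x) = (x - x_n)^2 / 2$, and chains with many short links show that $\pi = 0$. Hence $P^+ = P^- = 0$, whereas $D = 1/2$.
\end{example}

\begin{remark}
Summation along chains goes back to Rockafellar's construction of a convex potential for a cyclically monotone map \cite{Rockafellar66}. Extremal potentials for general coupling functions were studied by Bartz and Reich \cite{BartzReich}. The functions $g$ above are inexact versions of these potentials, adjusted so as to preserve $f_*$ and $\vartheta_*$.
\end{remark}

\section{Monotone primal-dual methods}
\label{sect:Monotone}

If $\inf_n r_n > 0$, as can happen for Gasimov's algorithm, then $D = +\infty$. By Theorem~\ref{thrm:Exact}, dual convergence of such a sequence cannot be deduced from admissibility alone. We therefore take the update of parameters into account.

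From now on $r \colon Q \to [0, +\infty)$ may be any function that tends to zero along exactly the same sequences as $\dist(0, \Phi(\cdot))$. This does not affect $\vartheta_*$. We say that $u \colon Q \to \mathbb{R}$ \textit{vanishes with} $r$ if $\sup\{ |u(x)| \mid r(x) < t \} \to 0$ as $t \downarrow 0$.

\begin{definition}
An admissible sequence is \textit{monotone} if each function $\varphi(\cdot, \mu_n)$ is finite on $Q$ and vanishes with $r$, and
\[
  d_n(x) := \varphi(x, \mu_{n+1}) - \varphi(x, \mu_n) \ge 0 \quad \forall x \in Q, \ n \in \mathbb{N}.
\]
\end{definition}

For such a sequence $\Theta_n \le v(t) + \sup_{r(x) < t} |\varphi(x, \mu_n)|$ for all $t > 0$. Hence $\Theta_n \le \vartheta_*$, and $\vartheta_*$ is finite. Put
\[
  \Delta_n = \vartheta_* - \Theta_n, \qquad H_n = \vartheta_* - F_n.
\]
The dual errors $\Delta_n$ are nonnegative and nonincreasing, and $\Delta_n - \varepsilon_n \le H_n \le \Delta_n$.

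A \textit{modulus} is a continuous, concave, nondecreasing function $\kappa$ on $[0, +\infty)$ such that $\kappa(0) = 0$ and
\[
  F(x, \mu_0) \ge \vartheta_* - \kappa(r(x)) \quad \forall x \in Q.
\]
A modulus always exists. Indeed, for each $\delta > 0$ there is $t_\delta > 0$ such that $F(x, \mu_0) \ge \vartheta_* - \delta$ whenever $r(x) < t_\delta$, and one can take $\kappa(t) = \inf_{\delta > 0} (\delta + \Delta_0 t / t_\delta)$. Linear moduli correspond to exact penalization.

\begin{lemma} \label{lem:Monotone}
For a monotone sequence and any $k \le n$ one has
\begin{equation} \label{eq:Key}
  \sum_{j = k}^{n - 1} d_j(x_n) \le \Delta_k - H_n, \qquad \sum_{j = 0}^{n - 1} d_j(x_n) \le \kappa(r_n) - H_n.
\end{equation}
In particular, $H_n \le \kappa(r_n)$. If $\liminf_n r_n = 0$, then $\lim_n \Delta_n \le \varepsilon_*$. If $r_n \to 0$, then
\begin{equation} \label{eq:Conv}
  \vartheta_* \le \liminf_{n \to \infty} f(x_n) \le \limsup_{n \to \infty} f(x_n) \le \vartheta_* + \varepsilon_*, \qquad
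  \lim_{n \to \infty} \Delta_n \le \varepsilon_*.
\end{equation}
\end{lemma}

\begin{proof}
The first sum equals $F_n - F(x_n, \mu_k) \le F_n - \Theta_k$. The second one equals $F_n - F(x_n, \mu_0) \le F_n - \vartheta_* + \kappa(r_n)$. The remaining claims follow from the monotonicity of $\{ \Delta_n \}$, the definition of $\vartheta_*$, and the inequalities $\Delta_n \le \kappa(r_n) + \varepsilon_n$ and $f(x_n) + \varphi(x_n, \mu_0) \le F_n \le \vartheta_* + \varepsilon_n$.
\end{proof}

Many methods add to the merit function a term $\psi(x_n, \cdot)$ determined by the last iterate. The next theorem describes all nonnegative rules of this kind that converge on every problem.

\begin{theorem}[convergence criterion for monotone methods] \label{thrm:Criterion}
Let $\psi \colon Q \times Q \to [0, +\infty)$, and consider the condition
\begin{equation} \label{eq:DoubleLimit}
  \limsup_{j \to \infty} \limsup_{n \to \infty} \psi(z_j, z_n) > 0 \quad
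  \text{for every } \{ z_n \} \subset Q \text{ with } \inf_n r(z_n) > 0.
\end{equation}
\begin{enumerate}
\item Let \eqref{eq:DoubleLimit} hold. Every monotone sequence with $d_n \ge \psi(x_n, \cdot)$ for all $n$ satisfies $r_n \to 0$ and \eqref{eq:Conv}. Every monotone sequence with $d_n \ge H_n \psi(x_n, \cdot)$ for all $n$ satisfies $\lim_n \Delta_n \le \varepsilon_*$.
\item Let \eqref{eq:DoubleLimit} fail. Consider a method whose update is such that $d_n = \psi(x_n, \cdot)$, where $\varphi(\cdot, \mu_0)$ and all $\psi(z, \cdot)$ are finite and vanish with $r$. Then there is an objective function with $\vartheta_* = f_*$ for which the method with $\varepsilon_n = 2^{1 - n}$ can generate a sequence with $\inf_n r_n > 0$ and $\inf_n \Delta_n \ge 1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Suppose that there are $\eta > 0$ and a subsequence $z_i = x_{n_i}$ such that $\inf_i r(z_i) > 0$ and $d_{n_i} \ge \eta \psi(z_i, \cdot)$. By \eqref{eq:Key},
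\[
  \eta \sum_{j < i} \psi(z_j, z_i) \le \Delta_0 + \overline{\varepsilon} \quad \forall i \in \mathbb{N}.
\]
After passing to a diagonal subsequence, the limit $\psi_j = \lim_i \psi(z_j, z_i)$ exists for every $j$. Then $\sum_j \psi_j < +\infty$, so $\psi_j \to 0$, contrary to \eqref{eq:DoubleLimit}. Thus, no such subsequence exists.

If $d_n \ge \psi(x_n, \cdot)$, this means that $r_n \to 0$, and Lemma~\ref{lem:Monotone} applies. If $d_n \ge H_n \psi(x_n, \cdot)$ and $\lim_n \Delta_n > \varepsilon_*$, then $\kappa(r_n) \ge H_n \ge \eta$ for some $\eta > 0$ and all large $n$. This produces a subsequence of the excluded kind.

\textbf{Part 2.} Let $\inf_n r(z_n) > 0$ and $\limsup_n \psi(z_j, z_n) \to 0$ as $j \to \infty$. Choosing a subsequence inductively, one can ensure that $\psi(z_j, z_n) \le 2^{-j}$ for all $j < n$. This property passes to further subsequences. So we can suppose that the points $z_n$ are either pairwise distinct or all equal, and in the latter case $\psi(z_0, z_0) = 0$. In both cases the formula
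\[
  f(z_i) = -1 - \varphi(z_i, \mu_0) - \sum_{j < i} \psi(z_j, z_i)
\]
is unambiguous. Put $f = 0$ on the feasible set and $f = +\infty$ at all other points. Then $\vartheta_* = f_* = 0$.

If $x_j = z_j$ for $j < n$, then $F(\cdot, \mu_n) = 0$ on the feasible set and
\[
  F(z_i, \mu_n) = -1 - \sum_{j < i} \psi(z_j, z_i) + \sum_{j < n} \psi(z_j, z_i).
\]
This equals $-1$ for $i = n$ and is at least $-1 - 2^{1 - n}$ for all $i$. Hence one can take $x_n = z_n$, and $\Theta_n \le -1$.
\end{proof}

Rates require a quantitative substitute for \eqref{eq:DoubleLimit}. It says that past updates act on later iterates, on average, as an increase of a scalar penalty parameter.

\begin{definition}
Let $m \ge 1$, $s_n \ge 0$, and $J = \{ n \mid r_n > 0 \}$. A monotone sequence is \textit{$m$-coherent with step sizes $s_n$} if there are numbers $K_{jn} \ge 0$, indexed by $j < n$ in $J$, such that $d_j(x_n) \ge s_j r_j r_n K_{jn}$ and
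\begin{equation} \label{eq:Coherent}
  2 \sum_{j < n} \tau_j \tau_n K_{jn} \ge \Big( \sum_n \tau_n \Big)^2 - m \sum_n \tau_n^2
\end{equation}
for every finitely supported family $\{ \tau_n \}_{n \in J}$ of nonnegative numbers.
\end{definition}

In all our applications \eqref{eq:Coherent} follows by expanding a squared norm.

\begin{lemma} \label{lem:Packing}
Let the sequence be $m$-coherent, $I \subseteq J$, $C \ge 0$, and $e_n \ge 0$. Suppose that $\sum_{j < n} d_j(x_n) \le C r_n + e_n$ for all $n \in I$, and put $E = \sum_{n \in I} s_n e_n$. Then
\[
  \sum_{n \in I} \min\{ s_n r_n, b \} \le 2C + mb + \sqrt{2E} \quad \forall b > 0.
\]
In particular, $\sum_{n \in I} s_n r_n < +\infty$ if $E < +\infty$.
\end{lemma}

\begin{proof}
Take a finite set $S \subseteq I$. Put $\tau_n = \min\{ s_n r_n, b \}$ on $S$, $\tau_n = 0$ elsewhere, and $W = \sum_n \tau_n$. For $n \in S$ one has $\sum_{j < n} \tau_j K_{jn} \le C + e_n / r_n$. Multiplying by $2 \tau_n$, summing over $n$, and using \eqref{eq:Coherent}, one gets $W^2 - mbW \le 2CW + 2E$. This gives the bound. If the bound is finite, then $s_n r_n > b$ for only finitely many $n \in I$, which proves the last claim.
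\end{proof}

\begin{theorem}[quantitative universal convergence theorem] \label{thrm:Rates}
Let the sequence $\{ (x_n, \mu_n) \}$ be $m$-coherent with step sizes $s_n$, and let $\kappa$ be a modulus.
\begin{enumerate}
\item If $\sum_n s_n = +\infty$, then $\lim_n \Delta_n \le \varepsilon_*$. If $s_n \ge \omega(r_n)$ for a nondecreasing function $\omega$ that is positive on $(0, +\infty)$, then $r_n \to 0$ and \eqref{eq:Conv} holds.

\item Let $s_n \ge s > 0$ and $t > 0$. Then $r_n \ge t$ for at most $m + 2(\kappa(t) + \overline{\varepsilon}) / (s t^2)$ indices $n$, and $\Delta_N \le \kappa(t) + \overline{\varepsilon}$ for all $N \ge m + 2 \kappa(t) / (s t^2)$.

\item Let $s_n r_n^2 \ge \theta H_n$ for some $\theta > 0$ and all $n$. Then $\lim_n \Delta_n \le \varepsilon_*$. More precisely, for $\rho \in (0, 1]$ the numbers $r_n$ are bounded by some $R > 0$ on the set $I_\rho = \{ n \mid H_n \ge \rho \Delta_n > 0 \}$. If $\eta, t > 0$ and $\kappa(t) < \rho \eta$, then the set $\{ n \in I_\rho \mid \Delta_n \ge \eta \}$ is empty or has at most
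\begin{equation} \label{eq:LogBound}
  \Big( m + \frac{8}{\theta \rho} \Big) \Big( 1 + \log_2 \frac{\Delta_0 R}{\eta t} \Big)
\end{equation}
elements.

\item Let $\kappa(t) = Lt$ and $\sum_{n \in J} s_n \max\{ 0, -H_n - C r_n \} < +\infty$ for some $C \ge 0$. Then $\sum_n s_n r_n < +\infty$. Hence, if $M$ is complete and $d_M(\mu_n, \mu_{n+1}) = O(s_n r_n)$, then $\{ \mu_n \}$ has finite length and converges.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1. Statements 1 and 2.} Fix $t > 0$ and put $I = \{ n \mid r_n \ge t \}$. By concavity $\kappa(r_n) \le r_n \kappa(t) / t$ on $I$, and $-H_n \le \overline{\varepsilon}$. In view of \eqref{eq:Key}, Lemma~\ref{lem:Packing} applies with $C = (\kappa(t) + \overline{\varepsilon}) / t$ and $e_n = 0$. Thus $\sum_{n \in I} s_n < +\infty$.

If $\sum_n s_n = +\infty$, the complement of $I$ is infinite for every $t$, so $\liminf_n r_n = 0$. If $s_n \ge \omega(r_n)$, the set $I$ is finite for every $t$, so $r_n \to 0$. Statement~1 now follows from Lemma~\ref{lem:Monotone}.

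If $s_n \ge s$, the choice $b = st$ gives $|I| s t \le 2C + mst$, which is the first claim of statement~2. Suppose that $\Delta_N > \kappa(t) + \overline{\varepsilon}$. For all $n \le N$ one then has $\kappa(r_n) \ge H_n > \kappa(t) \ge 0$, so that $r_n > t$ and $H_n > 0$. Lemma~\ref{lem:Packing} with $I = \{ 0, \ldots, N \}$, $C = \kappa(t) / t$, and $b = st$ gives $N + 1 \le m + 2 \kappa(t) / (s t^2)$. This proves the second claim.

\textbf{Part 2. Statement 3.} Put $\nu = \theta \rho$. For $n \in I_\rho$ one has $\kappa(r_n) \ge H_n > 0$. Hence $r_n > 0$ and $s_n r_n \ge \nu \Delta_n / r_n$. The first inequality in \eqref{eq:Key} gives, for $k < n$ in $I_\rho$,
\begin{equation} \label{eq:Polyak}
  \nu \sum_{j \in I_\rho, \ k \le j < n} \Delta_j \frac{r_n}{r_j} K_{jn} \le \Delta_k.
\end{equation}
Taking for $\tau$ in \eqref{eq:Coherent} the indicator of a finite nonempty set $S \subseteq I_\rho$, one obtains
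\begin{equation} \label{eq:Count}
  |S| \le m + 2 \max_{n \in S} \sum_{j \in S, \ j < n} K_{jn}.
\end{equation}

\textit{Boundedness of $r_n$.} The term $j = k$ in \eqref{eq:Polyak} shows that $K_{kn} \le r_k / (\nu r_n)$. If $r_n$ were unbounded on $I_\rho$, there would be an infinite increasing sequence of indices in $I_\rho$ along which $r_n$ at least doubles at each step. On its finite subsets the sums in \eqref{eq:Count} are at most $1 / \nu$. So all these subsets have at most $m + 2 / \nu$ elements, which is impossible.

\textit{Indices with comparable products $\Delta_n r_n$.} Let $B > 0$, and let $S \subseteq I_\rho$ be a finite set on which $B < \Delta_n r_n \le 2B$. We claim that $|S| \le m + 8 / \nu$. Fix $n \in S$, and for $k \in S$ with $k \le n$ put
\[
  \zeta_k = \frac{\Delta_k}{\Delta_n} \ge 1, \qquad T_k = \sum_{j \in S, \ k \le j < n} \zeta_j^2 K_{jn}.
\]
Since $r_n / r_j \ge \zeta_j / 2$, inequality \eqref{eq:Polyak} implies that $\zeta_k \ge \max\{ 1, \nu T_k / 2 \}$. If $k < n$ and $k'$ is the next element of $S$ after $k$, then
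\[
  K_{kn} = \frac{T_k - T_{k'}}{\zeta_k^2} \le \int_{T_{k'}}^{T_k} \frac{dT}{\max\{ 1, \nu T / 2 \}^2}.
\]
The intervals of integration do not overlap, and the integral over $[0, +\infty)$ equals $4 / \nu$. So the claim follows from \eqref{eq:Count}.

\textit{Conclusion.} If $n \in I_\rho$ and $\Delta_n \ge \eta$, then $\kappa(r_n) \ge \rho \eta > \kappa(t)$, whence $\eta t < \Delta_n r_n \le \Delta_0 R$. This range is covered by at most $1 + \log_2 (\Delta_0 R / (\eta t))$ intervals of the form $(B, 2B]$, which proves \eqref{eq:LogBound}. Finally, suppose that $\eta := \lim_n \Delta_n > \varepsilon_*$. For $0 < \rho < 1 - \varepsilon_* / \eta$ all large $n$ belong to $I_\rho$ and satisfy $\Delta_n \ge \eta$. This contradicts \eqref{eq:LogBound}.

\textbf{Part 3. Statement 4.} Put $e_n = \max\{ 0, -H_n - C r_n \}$. By \eqref{eq:Key} one has $\sum_{j < n} d_j(x_n) \le (L + C) r_n + e_n$. Apply Lemma~\ref{lem:Packing} with $I = J$.
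\end{proof}

Since $-H_n \le \varepsilon_n$, the series in statement~4 converges if $\varepsilon_n \le C r_n$ for all $n$, or if $\sum_n s_n \varepsilon_n < +\infty$. Note that the step sizes are nowhere required to be bounded above.

\begin{corollary} \label{crlr:Rates}
Let the sequence be $m$-coherent, and let $\kappa(t) = L t^p$ be a modulus, where $L > 0$ and $0 < p \le 1$. If $s_n \ge s > 0$ for all $n$, then
\begin{equation} \label{eq:Sublinear}
  \Delta_N \le \overline{\varepsilon} + L \Big( \frac{2L}{s (N - m)} \Big)^{p / (2 - p)} \quad \forall N > m.
\end{equation}
If $s_n r_n^2 \ge \theta H_n$ for all $n$, then there is $C > 0$ such that for all $N$
\begin{equation} \label{eq:Linear}
  \Delta_N \le \max\{ 2 \overline{\varepsilon}, \ C q^N \}, \qquad \log_2 q = - \frac{p}{(1 + p)(m + 16 / \theta)}.
\end{equation}
\end{corollary}

\begin{proof}
For \eqref{eq:Sublinear} use statement~2 of Theorem~\ref{thrm:Rates} with $t^{2 - p} = 2L / (s (N - m))$. For \eqref{eq:Linear} suppose that $\eta := \Delta_N > 2 \overline{\varepsilon}$. Then $0, \ldots, N \in I_{1/2}$. Applying \eqref{eq:LogBound} with $t = (\eta / (4L))^{1/p}$ one gets
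\[
  \eta^{1 + 1/p} \le 2 \Delta_0 R (4L)^{1/p} \, 2^{- N / (m + 16 / \theta)},
\]
where $R$ does not depend on $N$.
\end{proof}

\begin{remark}
(i)~The comparison of $(\sum \tau_n)^2$ with $\sum \tau_n^2$ in Lemma~\ref{lem:Packing} is modelled on the perceptron convergence proof \cite{Novikoff}. The product of the error and the slope is the potential used in Radzik's analysis of the Newton--Dinkelbach method \cite{Radzik} (see also \cite[Lemma~3.1]{Dadush}). That analysis essentially covers a scalar penalty parameter with exact subproblems. It relies on progress at every step, whereas here $K_{n, n+1}$ may vanish and $r_n$ may increase.

(ii)~Dual rates give primal rates through the auxiliary sequence of \cite{BurachikGasimov}. Let $\widetilde{x}_n$ be an $\varepsilon_n$-minimizer of $F(\cdot, \mu_n) + r$ on $Q$. The infimum of this function is at most $\vartheta_*$. Therefore $r(\widetilde{x}_n) \le \Delta_n + \varepsilon_n$ and $F(\widetilde{x}_n, \mu_0) \le \vartheta_* + \varepsilon_n$.
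\end{remark}

\section{Applications}
\label{sect:Applications}

The following assumption ensures that the subproblems of the monotone methods considered below have finite optimal values.

\begin{assumption}
The function $F(\cdot, \mu_0)$ is bounded below on $Q$.
\end{assumption}

\subsection{Primal-dual penalty method}

Let $\varphi(x, c) = c \, r(x)$ for $c \ge 0$, and let $c_{n+1} \ge c_n + s_n r_n$ with prescribed step sizes $s_n > 0$. The generated sequence is $1$-coherent with $K_{jn} = 1$, so Theorem~\ref{thrm:Rates} applies. In this case the dual error can be found exactly. Put $S_N = \sum_{j < N} s_j$.

\begin{theorem} \label{thrm:Penalty}
For any modulus $\kappa$ and any $N \ge 1$ one has
\[
  \Delta_N \le \sup_{t \ge 0} \big( \kappa(t) - S_N t^2 \big) + 2 \overline{\varepsilon}.
\]
Let $\varepsilon_n \equiv 0$ and $c_{n+1} = c_n + s_n r_n$. Then the right-hand side is the supremum of $\Delta_N$ over all problems with modulus $\kappa$, and $\Delta_n \to 0$ on all problems if and only if $\sum_n s_n = +\infty$.
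\end{theorem}

\begin{proof}
Let $t = r_k$ be the least of $r_0, \ldots, r_N$. By \eqref{eq:Key} one has $S_k t^2 \le \kappa(t) - H_k$ and $(S_N - S_k) t^2 \le \Delta_k - H_N$. Adding these inequalities gives $\Delta_N \le \kappa(t) - S_N t^2 + \varepsilon_k + \varepsilon_N$.

Now take $Q = \{ 0, t \}$ with $t > 0$, $\Phi(x) = \{ x \}$, $r(x) = x$, $f(0) = 0$, and $f(t) = -\kappa(t) - c_0 t$. If $\kappa(t) > S_N t^2$, then $x_n = t$ for all $n \le N$ and $\Delta_N = \kappa(t) - S_N t^2$. So the bound is exact. It tends to zero if $S_N \to +\infty$. If $\{ S_N \}$ is bounded, the same example with $\kappa(t) = t$ and a small $t$ has $\inf_N \Delta_N > 0$.
\end{proof}

\begin{remark}
Theorem~3 of \cite{Dolgopolik} assumes that $\inf_n s_n > 0$ and gives no rate. For $\kappa(t) = Lt$ the worst-case error above is $L^2 / (4 S_N)$. For $\kappa(t) = L t^p$ and constant steps it is of order $N^{-p / (2 - p)}$, so the exponent in \eqref{eq:Sublinear} is optimal. In the same example the steps $s_n = \theta H_n / r_n^2$ with $\theta < 1$ give $\Delta_N = (1 - \theta)^N \Delta_0$. Hence the rate in \eqref{eq:Linear} cannot be made superlinear.
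\end{remark}

\subsection{Primal-dual rounded weighted $\ell_1$-penalty method}

Consider a problem with $\ell$ scalar equality or inequality constraints. Let $V(x, w) \in \mathbb{R}^{\ell}_+$ be obtained from the vector of constraint violations at $x$ by replacing each coordinate $t$ with $t^2 / (2w)$ if $t < w$, and with $t - w/2$ otherwise. The method from \cite{BurachikKayaPrice}, in the form given in \cite[Section~4.2]{Dolgopolik}, uses $\varphi(x, (u, w)) = \langle u, V(x, w) \rangle$ with $u \in \mathbb{R}^{\ell}_+$, and its updates satisfy
\[
  u_{n+1} \ge u_n + s_n V(x_n, w_n), \qquad 0 \le w_{n+1} \le w_n.
\]

\begin{theorem}
Put $r(x) = \| V(x, w_0) \|_1 / \sqrt{\ell}$. Then the sequence generated by this method is $\ell$-coherent with step sizes $s_n$. Consequently, Theorem~\ref{thrm:Rates} and Corollary~\ref{crlr:Rates} apply with $m = \ell$.
\end{theorem}

\begin{proof}
The function $r$ tends to zero exactly when the violations do, and each $\varphi(\cdot, \mu_n)$ vanishes with $r$. As $V$ is nonincreasing in $w$, one has $d_j(x) \ge s_j \langle V(x_j, w_0), V(x, w_0) \rangle \ge 0$. So one can take $K_{jn} = \langle y_j, y_n \rangle$ with $y_n = V(x_n, w_0) / r_n$. These vectors are nonnegative, and $\| y_n \|_2 \le \| y_n \|_1 = \sqrt{\ell}$. Since $\| \cdot \|_2^2 \ge \| \cdot \|_1^2 / \ell$,
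\[
  2 \sum_{j < n} \tau_j \tau_n K_{jn} = \Big\| \sum_n \tau_n y_n \Big\|_2^2 - \sum_n \tau_n^2 \| y_n \|_2^2
  \ge \Big( \sum_n \tau_n \Big)^2 - \ell \sum_n \tau_n^2. \qedhere
\]
\end{proof}

\begin{remark}
Both step size conditions of \cite[Theorem~4]{Dolgopolik} imply that $s_n \ge \omega(r_n)$ for a suitable $\omega$. The theorem above adds rates, and it gives dual convergence for arbitrary nonsummable steps and for steps of Polyak type.
\end{remark}

\subsection{Modified subgradient algorithm}

Let $Y$ be a Hilbert space, $h \colon X \to Y$, and $\Phi(x) = \{ h(x) \}$. Let $\sigma \colon Y \to [0, +\infty)$ be such that $\sigma(y_n) \to 0$ if and only if $y_n \to 0$. Following \cite{BurachikLiu}, take a map $A \colon Y \to Y$ with $\| A(y) \| \le \sigma(y)$ and put
\[
  r(x) = \sigma(h(x)), \qquad \varphi(x, (\lambda, c)) = \langle \lambda, A(h(x)) \rangle + c \, r(x).
\]
The sharp Lagrangian corresponds to $A(y) = y$ and $\sigma = \| \cdot \|$. We equip $M = Y \times [0, +\infty)$ with the metric given by $\| (\lambda, c) \| = \| \lambda \| + |c|$. Then
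\begin{equation} \label{eq:Lipschitz}
  |\varphi(x, \mu) - \varphi(x, \mu')| \le \| \mu - \mu' \| \, r(x).
\end{equation}
Weak duality holds, and $\Theta$ is usc as an infimum of continuous functions. The modified subgradient algorithm is the inexact primal-dual method with the update
\begin{equation} \label{eq:MSG}
  \lambda_{n+1} = \lambda_n + s_n A(h(x_n)), \qquad c_{n+1} = c_n + (1 + \alpha_n) s_n r_n,
\end{equation}
where $s_n \ge 0$ and $\{ \alpha_n \} \subset [0, +\infty)$ is bounded. We consider two step size rules:
\begin{itemize}
\item[(S1)] $s_n \ge \omega(r_n)$, where $\omega$ is nondecreasing and positive on $(0, +\infty)$;
\item[(S2)] $\theta \max\{ f_* - F_n, 0 \} \le s_n r_n^2 \le \overline{\theta} \max\{ f_* - F_n, 0 \}$, where $0 < \theta \le \overline{\theta}$.
\end{itemize}
Rules that, like (S1), do not use $f_*$ were studied in \cite{BIM2010,BIM2013,BurachikLiu}. Gasimov's step size \cite{Gasimov} is of the form (S2).

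\begin{theorem} \label{thrm:MSG}
Let $\beta$ be lsc at the origin. The sequence generated by \eqref{eq:MSG} is $2$-coherent with step sizes $s_n$, and the following statements hold.
\begin{enumerate}
\item Under (S1) one has $r_n \to 0$ and \eqref{eq:Conv}. Under (S2) one has $\lim_n \Delta_n \le \varepsilon_*$.
\item Let $F(\cdot, \mu_0) \ge f_* - L r^p$ on $Q$, where $L > 0$ and $0 < p \le 1$. Then \eqref{eq:Sublinear} holds if $s_n \ge s > 0$, and \eqref{eq:Linear} holds under (S2), both with $m = 2$.
\item Let $\varepsilon_* = 0$. Suppose that either (S2) holds, or (S1) holds and $\sum_n s_n \max\{ 0, \varepsilon_n - C r_n \} < +\infty$ for some $C \ge 0$. If the dual problem has a solution, then $\sum_n \| \mu_{n+1} - \mu_n \| < +\infty$ and $\{ \mu_n \}$ converges in norm to a dual solution. Otherwise $c_n \to +\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:Lipschitz} each $\varphi(\cdot, \mu_n)$ vanishes with $r$. The Cauchy--Schwarz inequality gives
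\[
  d_j(x) \ge s_j \big( \langle A(h(x_j)), A(h(x)) \rangle + r_j r(x) \big) \ge 0.
\]
For $n \in J$ put $y_n = A(h(x_n)) / r_n$, so that $\| y_n \| \le 1$, and take $K_{jn} = 1 + \langle y_j, y_n \rangle$. Then
\[
  2 \sum_{j < n} \tau_j \tau_n K_{jn}
  = \Big( \sum_n \tau_n \Big)^2 + \Big\| \sum_n \tau_n y_n \Big\|^2 - \sum_n \tau_n^2 \big( 1 + \| y_n \|^2 \big),
\]
which implies \eqref{eq:Coherent} with $m = 2$. Since $H_n = f_* - F_n$, statements 1 and 2 follow from Theorem~\ref{thrm:Rates} and Corollary~\ref{crlr:Rates}.

In statement~3 one has $\Theta_n \to f_*$ by statement~1. Moreover,
\begin{equation} \label{eq:StepLength}
  s_n r_n \le c_{n+1} - c_n \le \| \mu_{n+1} - \mu_n \| \le (2 + \alpha_n) s_n r_n.
\end{equation}
If $\sum_n s_n r_n < +\infty$, then $\{ \mu_n \}$ has finite length, and its limit is a dual solution because $\Theta$ is usc. If the series diverges, then $c_n \to +\infty$. It remains to show that the series converges when a dual solution $\mu_*$ exists.

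In this case $F(\cdot, \mu_*) \ge f_*$ on $Q$, so $\kappa(t) = \| \mu_* - \mu_0 \| t$ is a modulus by \eqref{eq:Lipschitz}. Statement~4 of Theorem~\ref{thrm:Rates} applies. Indeed, under (S2) one has $s_n = 0$ whenever $n \in J$ and $H_n < 0$, while under (S1) one uses $-H_n \le \varepsilon_n$.
\end{proof}

\begin{corollary} \label{crlr:Semialgebraic}
Let $Q \subset \mathbb{R}^d$ be a compact semialgebraic set, and let $f \colon Q \to \mathbb{R}$ and $h \colon Q \to \mathbb{R}^{\ell}$ be continuous and semialgebraic. Apply \eqref{eq:MSG} with the sharp Lagrangian, rule (S2), and $\varepsilon_n \equiv 0$. Then $\Theta_n \to f_*$ R-linearly. If the dual problem has a solution, then $\{ \mu_n \}$ also converges R-linearly to a dual solution.
\end{corollary}

\begin{proof}
We use the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{BCR}: if $g_1$ and $g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1^{-1}(0) \subseteq g_2^{-1}(0)$, then $|g_2|^k \le C |g_1|$ for some integer $k \ge 1$ and some $C > 0$.

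Taking $g_1 = r$ and $g_2 = \max\{ f_* - F(\cdot, \mu_0), 0 \}$ one gets $F(\cdot, \mu_0) \ge f_* - L r^{1/k}$ on $Q$. In particular, $\vartheta_* = f_*$, and the first claim follows from Theorem~\ref{thrm:MSG}.

Let the set $M_*$ of dual solutions be nonempty. By Theorem~\ref{thrm:MSG} the sequence $\{ \mu_n \}$ converges to a point of $M_*$, and so lies in a compact semialgebraic subset of $M$. The functions $g_1 = f_* - \Theta$ and $g_2 = \dist(\cdot, M_*)$ are semialgebraic, continuous (see \eqref{eq:Lipschitz}), and have the same zeros. Hence $\dist(\mu_n, M_*) \to 0$ R-linearly. For any $\mu \in M_*$,
\[
  f_* - F_n \le F(x_n, \mu) - F_n \le \| \mu - \mu_n \| r_n.
\]
So (S2) gives $s_n r_n \le \overline{\theta} \dist(\mu_n, M_*)$, and it remains to sum \eqref{eq:StepLength}.
\end{proof}

\begin{remark}
Convergence theorems for \eqref{eq:MSG}, including convergence of the dual sequence, were proved in \cite{Gasimov,BurachikGasimov,BurachikKayaMammadov,BIM2010,BIM2013,BurachikLiu} under compactness or weak level compactness assumptions. Subgradient updates for the sharp Lagrangian of mixed-integer linear programs are studied in \cite{SunSunYin}. The general theory of subgradient methods gives the rate $O(N^{-1/2})$ when a dual solution exists and the supergradients are bounded. It gives a linear rate for Polyak's step under additional assumptions such as sharpness of the dual maximum \cite{Polyak}. Theorem~\ref{thrm:MSG} needs no compactness, and its rates need neither sharpness nor existence of dual solutions. Corollary~\ref{crlr:Semialgebraic} covers, for instance, all feasible mixed-integer polynomial programs with bounded variables, with no constraint qualification.
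\end{remark}

Theorem~\ref{thrm:MSG} allows $\alpha_n \equiv 0$, which is the plain supergradient method. This is the exact threshold, and so monotonicity cannot be dispensed with.

\begin{example}
Let $Q = [-1, 1]$, $h(x) = x$, and $f(x) = -\sqrt{\max\{ x, 0 \}}$. Apply \eqref{eq:MSG} with the sharp Lagrangian, $\varepsilon_n \equiv 0$, $s_n \equiv s > 0$, and $\alpha_n \equiv \alpha \in (-1, 0)$. Put $a_n = c_n + \lambda_n$ and $b_n = c_n - \lambda_n$. The merit function equals $a_n x - \sqrt{x}$ on $[0, 1]$ and $b_n |x|$ on $[-1, 0]$. Its minimum is negative, so $x_n = -1$ or $x_n > 0$.

Suppose that $x_n > 0$ for all large $n$. For these $n$ one has $a_{n+1} = a_n + (2 + \alpha) s x_n$ and $b_{n+1} = b_n + \alpha s x_n$. If $\sum_n x_n$ converged, then $\{ a_n \}$ would be bounded and the minimizers $x_n$ would stay away from zero, which is absurd. Hence $a_n \to +\infty$ and $b_n \to -\infty$. Then $F(-1, \mu_n) = b_n < -1 \le F_n$ for large $n$, a contradiction. Thus $x_n = -1$ infinitely often, and $r_n$ does not tend to zero.
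\end{example}

\section{Concluding remarks}

We replaced the two conditions of the universal convergence theorem from \cite{Dolgopolik} by estimates that hold for every generated sequence and are exact in the worst case. For monotone methods we characterized the convergent additive update rules and obtained rates and strong dual convergence. This brings the modified subgradient algorithms, which were named in \cite{Dolgopolik} as lying outside that theorem, into the same framework as the penalty methods.

The results have limits. Exactness in Theorem~\ref{thrm:Exact} refers to arbitrary extended-valued objective functions, and better estimates may hold for smooth or convex ones. The rates count globally solved subproblems and say nothing about their cost. Finally, the Hestenes--Powell--Rockafellar multiplier update is not monotone, so only the results of Section~\ref{sect:Universal} apply to it.

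\end{document}
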